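# On the limits of affine invariant acceleration for convex quadratic programming and quadratic SDP

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a convex quadratic function on a compact convex set, the accelerated proximal gradient (APG) method with a well chosen metric has error $O(C/k^2)$ after $k$ steps, where $C$ is the squared diameter of the set in the Hessian seminorm. The Frank–Wolfe method needs no metric and has error $O(C/k)$. We show that the slower rate cannot be improved in general when the Hessian is available only through products with vectors. For every large $k$ there is a polytope on which any method using $k$ products has worst-case expected error at least $C/(9k)$, even if it is randomized and knows the polytope completely. The polytope can be chosen to have dimension $k^{O(1)}$, or to be the feasible set of a quadratic semidefinite program of order $k^{O(\log k)}$. For deterministic methods we determine the worst case over convex sets of dimension $d$: up to a factor $O(\log d)$, a small error $\varepsilon C$ takes $\min\{1/\varepsilon,(d/\varepsilon)^{1/3},d\}$ products. We also prove that the rate $O(C\log^2 n/k^2)$ is attainable on every bounded centrally symmetric spectrahedron of order $n$. All bounds count Hessian products only.

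Keywords: Accelerated proximal gradient method, Convex quadratic SDP, Frank–Wolfe method, Oracle complexity, Preconditioning

## 1 Introduction

Let $\mathcal X$ be a finite-dimensional Euclidean space and $\Omega\subset\mathcal X$ a nonempty compact convex set. We study the problem
$$(P)\qquad f_*=\min\Big\{f(x):=\tfrac12\langle x,\mathcal Qx\rangle+\langle c,x\rangle\ :\ x\in\Omega\Big\},$$
where $\mathcal Q$ is self-adjoint and positive semidefinite. It includes convex quadratic semidefinite programming (QSDP) over a bounded spectrahedron of order $n$,
$$\Omega=\{x\in\mathcal S^n:\ \mathcal A(x)=b,\ x\succeq0\},\tag{1}$$
where $\mathcal S^n$ denotes the real symmetric matrices and $\mathcal A$ is linear.

Jiang, Sun and Toh [10] analysed an APG method whose proximal metric $\mathcal H\succ0$ is supplied by the user. If $\mathcal H\succeq\mathcal Q$ and the subproblems are solved exactly, their bound reads
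$$f(x_k)-f_*\le \frac{2\langle x_0-x_*,\mathcal H(x_0-x_*)\rangle}{(k+1)^2},\tag{2}$$
where $x_*$ is a minimizer. They showed that this rate survives inexact solves and nonincreasing variable metrics. For ill-conditioned $\mathcal Q$, the value of (2) depends on the choice of $\mathcal H$, and they constructed metrics for two structured families of operators.

A good metric always exists. As $\mathcal H$ decreases to $\mathcal Q$, the limit of the right side of (2) is at most $2C/(k+1)^2$, where
$$C=C_\Omega(\mathcal Q):=\max_{x,y\in\Omega}\langle x-y,\mathcal Q(x-y)\rangle .$$
This curvature constant does not depend on the coordinates, and it is at most $8(\max_\Omega f-f_*)$. The Frank–Wolfe method, which uses no metric, has error at most $2C/(k+2)$ [9]. It is natural to ask whether the rate $C/k^2$ can be reached without being given the metric, perhaps with a logarithmic loss. One might try to learn $\mathcal H$ during the run, to sketch $\mathcal Q$ at random, or to use a Bregman distance adapted to $\Omega$.

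To cover all such ideas, we allow a *method of cost $k$* to know $\Omega$ and $c$, to compute without restriction, and to request $\mathcal Qv$ for $k$ adaptively chosen vectors $v\in\mathcal X$. It then returns $\hat x\in\Omega$. Define
$$\mathrm{err}^{\rm det}_k(\Omega)=\inf_{\text{methods}}\ \sup_{f:\ C_\Omega(\mathcal Q)\le1}\big(f(\hat x)-f_*\big),$$
with the infimum over deterministic methods. Define $\mathrm{err}^{\rm ran}_k(\Omega)$ in the same way, using measurable randomized methods and the expected error.

Our main result is that the answer is negative. For every sufficiently large $k$ we construct sets with
$$\frac1{9k}\le \mathrm{err}^{\rm ran}_k(\Omega)\le\frac2{k+2}.\tag{3}$$
One is a polytope of dimension $k^{O(1)}$. Another has the form (1), consists of diagonal matrices, and has $\ln n=O(\ln^2k)$. Consequently, no method in this model has a general guarantee $O((\ln n)^aC/k^{1+\delta})$ for QSDP, or for quadratic programming in standard form, for any fixed $a,\delta>0$.

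Two further results show how far the obstruction extends. First, the worst deterministic error over sets in $\mathbb R^d$ is $\min\{1/k,d/k^3\}$ up to a factor $O(\ln d)$, for $k$ up to a constant multiple of $d/\ln d$. Second, acceleration is possible whenever martingales in $\Omega$ satisfy a square function inequality. This gives the error $O(\ln^2n/k^2)$ on bounded centrally symmetric sets of the form (1), and on central sections and affine images of all $\ell_p$ and Schatten balls of order $n$.

The closest lower bound known to us is due to Guzmán and Nemirovski [7]. They showed that the Frank–Wolfe rate is nearly optimal for general smooth convex functions on a high-dimensional cube. Their functions are not quadratic, and our positive result shows that they cannot be replaced by quadratics when the dimension is polynomial in $k$. Aguirre and Ostrovskii [1] rule out acceleration under a different hypothesis, smoothness relative to the entropy. The lower bounds for quadratics in [3, 17] concern Euclidean geometry, where acceleration is possible. Those in [9, 14, 18] restrict access to $\Omega$ to linear minimization, whereas we permit projections in any metric.

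On the positive side, d'Aspremont, Guzmán and Jaggi [2] gave an affine invariant accelerated method whose bound contains a regularity constant of the set. On a cube this constant grows polynomially with the dimension. Adaptive methods [5, 13] accelerate when the Hessian has a majorant in a prescribed structured family, such as the diagonal matrices. Our criterion does not require such a family.

The results concern the number of products with $\mathcal Q$. The lower bounds do not apply to a method that reads an explicit description of $\mathcal Q$, and the upper bounds make no claim about arithmetic cost.

Section 2 proves (3). Section 3 treats deterministic methods in a given dimension, and section 4 gives the sufficient condition for acceleration.

## 2 A lower bound for randomized methods

We start from the classical chain quadratic, for which each product reveals one new direction (see [17]). We make two changes. The directions are drawn from an error correcting code arranged as a tree, so that one set contains every possible solution and still has bounded curvature constant. The chain is also hidden in a Gaussian matrix, so that random queries cannot decode its later directions. Gaussian masking was used for eigenvector lower bounds by Simchowitz, El Alaoui and Recht [20], and we use their device of orthogonalizing the queries.

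In this section $T=k+1$ is large, and all $o(\cdot)$ terms are uniform over methods. Put
$$D=17T^6,\qquad q=32T^6D,\qquad \eta=2D/q=1/(16T^6).$$
Let $1\le m\le\lceil\log_2T\rceil$, and let $\phi_1,\dots,\phi_T$ be distinct monomials of degree at most $T$ in the variables $z_1,\dots,z_m$. They will be specified later. Put $R=q^{m+1}$ and choose a prime $p\in[R^6,2R^6]$. Then
$$R\ge T^{24},\qquad \ln p=O(\ln^2T).\tag{4}$$
Let $\mathbb F$ be the field with $p$ elements, $E=\{1,\dots,q\}\subset\mathbb F$, and $Z=E^{m+1}$.

A *message* is a list $\omega=(g_1,\dots,g_T)$ of polynomials in $\mathbb F[z_0]$ of degree less than $D$. For $z=(z_0,\dots,z_m)\in Z$, define
$$P^\omega_t(z)=\sum_{j=1}^t\phi_j(z)g_j(z_0),\qquad 0\le t\le T.$$
If $\omega$ and $\omega'$ differ in one of their first $t$ entries, then $P_t^\omega-P_t^{\omega'}$ is a nonzero polynomial of degree at most $2D$. The Schwartz–Zippel lemma then gives
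$$|\{z\in Z:P_t^\omega(z)=P_t^{\omega'}(z)\}|\le\eta R.\tag{5}$$

Let $\Delta$ be the set of arrays $x=(x_{t,z})_{0\le t\le T,\,z\in Z}$ in which each $x_{t,z}$ is a probability vector on $\mathbb F$, and each $x_{0,z}$ is the point mass at $0$. Let $x^\omega\in\Delta$ consist of the point masses at $P^\omega_t(z)$. The agreement of $x$ with $\omega$ at level $t$ is
$$a_t^\omega(x)=\frac1R\sum_{z\in Z}x_{t,z}\big(P_t^\omega(z)\big).$$
We call a compact convex set $\Omega\subset\Delta$ *admissible* if it contains every $x^\omega$ and
$$a_t^\omega(x)\le a_{t-1}^\omega(x)+\eta\qquad\text{for all }x\in\Omega,\text{ all }\omega,\text{ and }1\le t\le T.\tag{6}$$

Fix an admissible $\Omega$. Rescaling does not change the minimax error, so we work on $K=R^{-1/2}\Omega$. Its points have norm at most $\sqrt{T+1}$.

Draw $\omega$ uniformly. Let $\theta_t$ be the unit vector with entries $R^{-1/2}$ at the positions $(t,z,P_t^\omega(z))$, $z\in Z$, and zeros elsewhere. Thus $\langle\theta_t,R^{-1/2}x\rangle=a^\omega_t(x)$. Define
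$$Sx=\big(\langle\theta_{t-1}-\theta_t,x\rangle\big)_{t=1}^T,$$
and let $S_i$ be the same operator with $\theta_t$ replaced by $0$ for all $t>i$. Finally, put
$$r=\lceil4TR\ln p\rceil,\qquad\sigma^2=\frac1{rT^4},\qquad B=US+\sigma G.$$
Here $U=[u_1,\dots,u_T]\in\mathbb R^{r\times T}$ has independent $N(0,1/r)$ entries, $G$ has independent $N(0,1)$ entries, and $\omega,U,G$ are independent. The objective will be a multiple of $\|Bx\|^2$.

We will use the Chernoff bound
$$\Pr(\chi_j^2\ge4N)\le e^{-N/2}\qquad(j\le N).\tag{7}$$

**Lemma 2.1.** *For every $\omega$ and every $x\in K$,*
$$\|Sx\|^2\le1+2T\eta,\qquad \|S_kx\|\ge T^{-1/2},\qquad Sx^\omega=0.$$
*Moreover, with probability $1-o(1)$,*
$$\|U^\top U-I\|\le1/T,\qquad \max_{x\in K}\|\sigma Gx\|\le2\sqrt{T+1}/T^2.\tag{8}$$

*Proof.* The numbers $\langle\theta_t,x\rangle$ lie in $[0,1]$ and start at $1$. By (6), they increase by at most $\eta$ at each step. Hence $\|Sx\|_\infty\le1$ and $\|Sx\|_1\le1+2T\eta$. The $T$ entries of $S_kx$ sum to $1$, and $a_t^\omega(x^\omega)=1$ for all $t$. This proves the first three statements.

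We have $\mathbb E\|U^\top U-I\|_F^2=T(T+1)/r$, so Markov's inequality gives the first part of (8). The polytope $R^{-1/2}\Delta$ contains $K$ and has $p^{TR}\le e^{r/4}$ vertices. At each vertex, $\|Gx\|^2$ is distributed as $(T+1)\chi_r^2$. The second part follows from (7) and a union bound. $\square$

Next we introduce two experiments with $k$ rounds. In round $i$, a deterministic method chooses a unit vector $v_i\perp v_1,\dots,v_{i-1}$ and receives $\xi_i$. It then chooses a unit vector $y_i\in\mathbb R^r$ with $y_i\perp y_1,\dots,y_{i-1}$ and receives $\zeta_i$. The answers are

$$\begin{aligned}
&\text{Experiment 1:}&&\xi_i=USv_i+\sigma\nu_i,&&\zeta_i=S^\top U^\top y_i+\sigma\nu_i',\\
&\text{Experiment 2:}&&\xi_i=US_{i-1}v_i+\sigma\nu_i,&&\zeta_i=S^\top U^\top y_i+\sigma\nu_i',
\end{aligned}$$

where $\nu_i,\nu_i'$ are fresh independent standard Gaussian vectors. After round $k$ the method returns $\hat x\in K$.

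**Lemma 2.2.** *For every measurable deterministic method using $k$ products with $B^\top B$, there is a method in Experiment 1 that produces the same joint law of $(\omega,\hat x)$.*

*Proof.* By orthogonalization, each product can be recovered from the earlier answers and one pair of queries $Bv_i$, $B^\top y_i$, with $v_i,y_i$ as above. The components of $Bv_i$ along $y_1,\dots,y_{i-1}$ are already known when it is requested. So are the components of $B^\top y_i$ along $v_1,\dots,v_i$. The new information consists of the projections of $B$ onto
$$\{yv_i^\top:y\perp y_1,\dots,y_{i-1}\}\quad\text{and}\quad\{y_iv^\top:v\perp v_1,\dots,v_i\}.$$
These $2k$ subspaces are mutually orthogonal, and each is determined by earlier answers. Given $(\omega,U)$ and those answers, the projection of $G$ onto the next subspace is therefore a standard Gaussian on it. A method in Experiment 1 obtains the same conditional laws by discarding the corresponding components of $\xi_i$ and $\zeta_i$. $\square$

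The next lemma is the main estimate. It says that in Experiment 2 a method cannot aim at directions that the chain has not yet reached.

**Lemma 2.3.** *In Experiment 2, let $0\le i\le k$, and let $v$ be a measurable function of the answers in the first $i$ rounds, with $\|v\|\le1$. Then*
$$\mathbb E\|(S-S_i)v\|^2\le12T/R^2.$$

*Proof.* Put $\gamma_{t,j}=\langle u_t,y_j\rangle$ for $i<t\le T$ and $j\le i$, and put $\gamma_{T+1,j}=0$. Only the first $j$ rows of $S_{j-1}$ can be nonzero. Hence, during the first $i$ rounds, the columns $u_t$ with $t>i$ enter the answers only through $\gamma$.

Condition temporarily on $\omega$, on $u_1,\dots,u_i$, and on all the noise vectors. Each $y_j$ is then a function of the earlier columns of $\gamma$, and the $y_j$ are orthonormal. By induction on $j$, the entries $\gamma_{t,j}$ with $t\le T$ are independent $N(0,1/r)$ variables. In particular, $\gamma$ is independent of the variables on which we conditioned.

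Now condition instead on $\gamma$ and on $g_j,u_j,\nu_j$ for $j\le i$. The polynomials $g_{i+1},\dots,g_T$ remain uniform, and the $\nu'_j$ remain independent standard Gaussians. The vector $v$ is a function of
$$Y=\mu(\omega)+(\nu_j')_{j\le i},\qquad
\mu(\omega)=\Big(\sigma^{-1}\sum_{t>i}(\gamma_{t+1,j}-\gamma_{t,j})\theta_t\Big)_{j\le i},$$
because all other terms in the answers can be computed successively from the conditioned variables.

Different levels $t$ use disjoint coordinates. For a second message $\omega'$, with vectors $\theta'_t$, we therefore have
$$\langle\mu(\omega),\mu(\omega')\rangle=\sum_{t>i}\lambda_t\langle\theta_t,\theta'_t\rangle,\qquad
\lambda_t\ge0,\quad\sum_t\lambda_t\le4\|\gamma\|_F^2/\sigma^2.\tag{9}$$
By (7), $\sum_t\lambda_t\le16T^6=1/\eta$ except with probability $e^{-T^2/2}$. Assume for now that this bound holds.

Fix $t>i$ and $z\in Z$, and let $\alpha=P_t^\omega(z)$. Since $\phi_t(z)\ne0$, the symbol $\alpha$ is uniform on $\mathbb F$. Let $\mathbb E_0$ refer to the law under which $\alpha$ is uniform and $Y$ is an independent standard Gaussian. The density of the actual law of $(\alpha,Y)$ with respect to this law is
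$$L(a,y)=\mathbb E\big[\exp(\langle\mu(\omega),y\rangle-\tfrac12\|\mu(\omega)\|^2)\ \big|\ \alpha=a\big].$$
Gaussian integration gives
$$\mathbb E_0L^2=\mathbb E\exp\langle\mu(\omega),\mu(\omega')\rangle,$$
where $\omega,\omega'$ are conditionally independent copies given $\alpha$.

Given $\alpha$, each value of $g_{i+1}$ has probability at most $p^{1-D}$. Thus $g_{i+1}=g'_{i+1}$ with probability at most $p^{1-D}$. If $g_{i+1}\ne g'_{i+1}$, then (5) bounds every inner product on the right of (9) by $\eta$. Consequently
$$\mathbb E_0L^2\le e+p^{1-D}e^{16T^6}\le4.$$
Under $\mathbb E_0$ the vector $v$ is independent of $\alpha$. The Cauchy–Schwarz inequality now gives
$$\mathbb E\,v_{t,z}(\alpha)^2\le2\big(\mathbb E_0v_{t,z}(\alpha)^4\big)^{1/2}\le2p^{-1/2}\le2R^{-3}.$$
Since $\langle\theta_t,v\rangle^2\le\sum_zv_{t,z}(P_t^\omega(z))^2$, its conditional expectation is at most $2R^{-2}$.

By (4), the exceptional event contributes at most $e^{-T^2/2}\le R^{-2}$. Hence $\mathbb E\langle\theta_t,v\rangle^2\le3R^{-2}$. The lemma follows from $\|(S-S_i)v\|^2\le4\sum_{t>i}\langle\theta_t,v\rangle^2$. $\square$

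**Lemma 2.4.** *In Experiment 1, every measurable deterministic method satisfies $\|S\hat x\|\ge T^{-1/2}-T^{-1}$ with probability $1-o(1)$.*

*Proof.* First run the method in Experiment 2. Apply Lemma 2.3 with $i=k$ and $v=\hat x/\sqrt{T+1}$. Markov's inequality gives $\|(S-S_k)\hat x\|\le1/T$ with probability $1-o(1)$. Lemma 2.1 then gives the assertion for Experiment 2.

Given $(\omega,U)$, the relative entropy of the answers in Experiment 2 with respect to those in Experiment 1 is, by the chain rule,
$$\frac1{2\sigma^2}\sum_{i=1}^k\mathbb E\big[\|U(S-S_{i-1})v_i\|^2\ \big|\ \omega,U\big].$$
The expectation is taken in Experiment 2. On the event $\|U\|\le2$, apply Pinsker's inequality, Jensen's inequality and Lemma 2.3. The total variation distance between the two joint laws of $(\omega,\hat x)$ is then at most
$$\Pr(\|U\|>2)+\Big(\frac{12kT}{\sigma^2R^2}\Big)^{1/2}
=o(1)+O\Big(\frac{T^7\ln p}{R}\Big)^{1/2}.$$
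This is $o(1)$ by (4). $\square$

**Theorem 2.1.** *For all sufficiently large $k$, every admissible set $\Omega$ satisfies $\mathrm{err}^{\rm ran}_k(\Omega)\ge1/(9k)$.*

*Proof.* On $K$, take $c=0$ and $f(x)=\|Bx\|^2/8.2$. On the event (8),
$$\|Bx\|=(1+o(1))\|Sx\|+o(T^{-1/2})$$
uniformly on $K$. Lemma 2.1 gives $f_*=o(1/T)$ and
$$C_K(\mathcal Q)\le\frac4{4.1}\max_{x\in K}\|Bx\|^2\le1.$$
By Lemmas 2.1, 2.2 and 2.4, for any deterministic method, with probability $1-o(1)$ both (8) holds and
$$f(\hat x)-f_*\ge\frac{1-o(1)}{8.2\,T}.$$
Now average over the random seed of a randomized method. Some instance satisfying (8) has expected error at least $(1-o(1))/(8.2T)$, which exceeds $1/(9k)$ for large $k$. $\square$

**Remark 2.1.** These instances satisfy $\max_Kf\le(1+o(1))/8.2$. Their error is therefore at least a fraction $(1-o(1))/k$ of the entire range of $f$. The proof also allows separate products with $B$ and $B^\top$.

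### 2.1 Specialization to polynomial dimension

Take $m=1$ and $\phi_j=z_1^{j-1}$, and let $\Omega$ be the convex hull of the points $x^\omega$.

**Theorem 2.2.** *For every sufficiently large $k$, this polytope has dimension $k^{O(1)}$ and satisfies (3).*

*Proof.* The ambient dimension is $(T+1)Rp=T^{O(1)}$. Since (6) is linear in $x$, it suffices to check it at a vertex $x^{\omega'}$. If $\omega$ and $\omega'$ share their first $t-1$ entries, then $a_{t-1}^\omega(x^{\omega'})=1$. Otherwise $a_t^\omega(x^{\omega'})\le\eta$ by (5). Thus $\Omega$ is admissible, and Theorem 2.1 gives the lower bound. The upper bound is the Frank–Wolfe bound [9]. $\square$

### 2.2 Specialization to QSDP

The preceding polytope may have very many facets. To obtain a set of the form (1), we enforce (6) by a much smaller linear system. The system checks a polynomial one variable at a time, in the spirit of the sum-check protocol [15].

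Take $m=\lceil\log_2T\rceil$. Write $b_l(j)$ for the binary digit of $j$ with weight $2^{l-1}$, and put $\phi_j=\prod_{l=1}^mz_l^{b_l(j-1)}$.

Fix a level $1\le t\le T$ and abbreviate $\beta_l=b_l(t-1)$. Let $J_l$ consist of those $j\in\{1,\dots,t\}$ for which $j-1$ and $t-1$ have the same digits in all positions above $l$. Define
$$e_l^\omega(z_0,\dots,z_l)=\sum_{j\in J_l}g_j(z_0)\prod_{i=1}^lz_i^{b_i(j-1)}.$$
Then $e_0^\omega=g_t$ and $e_m^\omega=P_t^\omega$. If $\beta_l=0$, then $J_l=J_{l-1}$. If $\beta_l=1$, the terms in $J_l\setminus J_{l-1}$ do not involve $z_l$. Therefore
$$e_l^\omega=z_l^{\beta_l}e_{l-1}^\omega+\beta_ls_l^\omega,\tag{10}$$
where $s_l^\omega$ depends only on $z_0,\dots,z_{l-1}$.

For each level $t$, introduce probability vectors $\pi_{l,z}$ on pairs $(h,e)\in\mathbb F^2$, for $0\le l\le m$ and $z\in E^{l+1}$. Also introduce probability vectors $\hat\pi_{l,z}$ on triples $(h,e,s)\in\mathbb F^3$, for $1\le l\le m$ and $z\in E^l$. Impose the following conditions.

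1. Each $\pi_{0,z}$ is supported on $\{h=e\}$.
2. Under $\hat\pi_{l,z}$, the pair $(h,e)$ has law $\pi_{l-1,z}$. For every $z_l\in E$, the pair $(h,z_l^{\beta_l}e+\beta_ls)$ has law $\pi_{l,(z,z_l)}$.
3. Under $\pi_{m,z}$, the symbol $e$ has law $x_{t,z}$, and $e-\phi_t(z)h$ has law $x_{t-1,z}$.

Together with $x\in\Delta$, the conditions for all $t$ are linear equations in $O(TmRp^3)=k^{O(\log k)}$ nonnegative variables. Let $\widehat\Omega$ be the resulting polytope, and let $\Omega$ be its projection onto $x$.

**Lemma 2.5.** *The set $\Omega$ is admissible.*

*Proof.* By (10), the point masses at $(g_t,e_l^\omega)$ and $(g_t,e_{l-1}^\omega,s_l^\omega)$ satisfy the three conditions with $x=x^\omega$. Hence $x^\omega\in\Omega$.

Now fix any point of $\widehat\Omega$, a message $\omega$ and a level $t$. Let $\delta_l$ be the average over $z\in E^{l+1}$ of
$$\pi_{l,z}\{h\ne g_t(z_0),\ e=e_l^\omega(z)\}.$$
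Condition 1 gives $\delta_0=0$.

Fix $z\in E^l$ and a triple $(h,e,s)$ with $e\ne e_{l-1}^\omega(z)$. By (10), the equality $z_l^{\beta_l}e+\beta_ls=e_l^\omega(z,z_l)$ holds for at most one $z_l\in E$. Since $\hat\pi_{l,z}$ does not depend on $z_l$, condition 2 gives $\delta_l\le\delta_{l-1}+1/q$. Thus $\delta_m\le m/q\le\eta$.

Finally, if $e=P_t^\omega(z)$ and $h=g_t(z_0)$, then $e-\phi_t(z)h=P_{t-1}^\omega(z)$. Condition 3 therefore gives $a_t^\omega(x)\le a_{t-1}^\omega(x)+\delta_m$. $\square$

**Theorem 2.3.** *For every sufficiently large $k$, there is a bounded spectrahedron of the form (1), consisting of diagonal matrices of order $n\le k^{O(\log k)}$, that satisfies (3).*

*Proof.* Place the variables of $\widehat\Omega$ on the diagonal and require all other entries to vanish. An objective depending only on $x$ has the same minimum and curvature constant on this set as on $\Omega$. Each product with its Hessian is simulated by one product in the $x$-space, and feasible outputs project into $\Omega$. The result follows from Lemma 2.5, Theorem 2.1 and [9]. $\square$

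## 3 Analysis of deterministic methods in dimension $d$

We now show that, for deterministic methods, the Frank–Wolfe rate remains optimal in the worst case until $k$ is about $\sqrt d$. After that the rate is $d/k^3$, up to a logarithmic factor.

For the upper bound, we may work in the affine hull of $\Omega$ and assume that it is $\mathbb R^d$. Choose a probability measure on $\Omega-\Omega$ that maximizes the determinant of its second moment matrix, and use coordinates in which this matrix is $I$. The Kiefer–Wolfowitz theorem [12] states that $\|v\|^2\le d$ on $\Omega-\Omega$. Integrating $\langle v,\mathcal Qv\rangle\le1$ against the measure gives $\operatorname{tr}\mathcal Q\le1$.

The following method is an accelerated extragradient scheme in the spirit of [16]. Rejected steps improve a model of $\mathcal Q$, an idea used for matrix games in [11].

**Algorithm 1.** Given an integer $m\ge1$, set $\lambda=1/m$, $\mathcal N=0$ and $x_0=z_0\in\Omega$. For $j=1,\dots,m$, do the following.

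Step 1. Set $\alpha_j=2/(j+1)$ and $y_j=(1-\alpha_j)x_{j-1}+\alpha_jz_{j-1}$.

Step 2. Compute
$$w=\arg\min_{u\in\Omega}\Big\{\langle\nabla f(y_j),u\rangle+\tfrac{\alpha_j}2\langle u-z_{j-1},(\mathcal N+\lambda I)(u-z_{j-1})\rangle\Big\},$$
and set $h=w-z_{j-1}$ and $v=(\mathcal Q-\mathcal N)h$.

Step 3. If $\|v\|>\lambda\|h\|$, add $vv^\top/\langle h,v\rangle$ to $\mathcal N$ and repeat Step 2. Otherwise set $x_j=(1-\alpha_j)x_{j-1}+\alpha_jw$ and $z_j=w-v/\lambda$.

**Lemma 3.1.** *If $C_\Omega(\mathcal Q)\le1$, Algorithm 1 uses at most $3m$ products, and $f(x_m)-f_*\le2d/m^3$.*

*Proof.* An update preserves $\mathcal Q-\mathcal N\succeq0$, by the Cauchy–Schwarz inequality for this form. It increases $\operatorname{tr}\mathcal N$ by $\|v\|^2/\langle h,v\rangle\ge\|v\|/\|h\|>\lambda$. There are thus at most $m$ rejected trials, in addition to $m$ accepted trials and $m$ gradients.

At an accepted trial, $\nabla f(x_j)=\nabla f(y_j)+\alpha_j\mathcal Qh$. Put $d_j=\|z_j-x_*\|^2$. The optimality of $w$ gives
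$$\begin{aligned}
\langle\nabla f(x_j),w-x_*\rangle&\le\alpha_j\lambda\langle z_{j-1}-z_j,w-x_*\rangle\\
&=\tfrac12\alpha_j\lambda\big(d_{j-1}-d_j+\|v/\lambda\|^2-\|h\|^2\big)
\le\tfrac12\alpha_j\lambda(d_{j-1}-d_j).
\end{aligned}$$
Convexity then yields
$$f(x_j)-f_*\le(1-\alpha_j)(f(x_{j-1})-f_*)+\tfrac12\alpha_j^2\lambda(d_{j-1}-d_j).$$
Divide by $\alpha_j^2$ and sum, using $\alpha_1=1$ and $(1-\alpha_j)/\alpha_j^2\le1/\alpha_{j-1}^2$. We obtain $f(x_m)-f_*\le\alpha_m^2\lambda d/2\le2d/m^3$. $\square$

For the lower bound, put $T=k+2$ and $\beta=\sqrt{T\ln d/d}$. Assume that $d\ge2$ and that $\beta$ is below a sufficiently small absolute constant. In particular, $\rho:=8T/d\le1$.

**Lemma 3.2.** *The nonroot nodes of the complete $d$-ary tree of depth $T$ can be labelled by unit vectors in $\mathbb R^d$ so that the following hold.*

1. *The children of each internal node carry an orthonormal basis.*
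2. *Take the nonroot nodes on any two root-to-leaf paths. If the paths differ, omit the first node of the second path that is not on the first. The Gram matrix of the remaining labels differs from $I$ by $O(\beta)$ in operator norm.*

*Proof.* Choose an independent Haar distributed basis at each internal node. The $M\le2T$ nodes in statement 2 have distinct parents. Their labels are therefore distributed as the normalized columns of a $d\times M$ standard Gaussian matrix.

With probability at least $1-2e^{-u^2/2}$, the singular values of that matrix lie within $\sqrt M+u$ of $\sqrt d$ [4]. Its column norms then lie in the same interval. Take $u^2=8T\ln d$ and apply a union bound over the $d^{2T}$ pairs of paths. $\square$

**Lemma 3.3.** *Let $V\subset\mathbb R^d$ be a subspace of dimension at most $2T$, and let $M$ be a symmetric matrix. Every orthonormal basis contains a vector $\theta$ for which some unit vector $w\perp V$ satisfies*
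$$\operatorname{tr}\exp\big(M+(w-\theta)(w-\theta)^\top/\rho\big)\le(1+1/T)\operatorname{tr}\exp M.$$

*Proof.* Let $\Pi$ be the orthogonal projector onto $V$. At least half of the basis vectors satisfy $\|\Pi\theta\|^2\le4T/d\le1/2$. For each of these, let $w$ be the normalization of $(I-\Pi)\theta$, and put $e=w-\theta$. Then
$$\|e\|^2\le2\|\Pi\theta\|^2\le\rho,\qquad e=-\Pi\theta+\kappa_\theta(I-\Pi)\theta,\quad0\le\kappa_\theta\le1.$$
For every $x$, the sum of $\langle e,x\rangle^2$ over these vectors is at most $2\|\Pi x\|^2+2\|(I-\Pi)x\|^2$. The average of $ee^\top$ is therefore at most $4I/d$.

Also $\exp(ee^\top/\rho)\preceq I+2ee^\top/\rho$. By the Golden–Thompson inequality, the average of the left side in the lemma is at most $(1+8/(d\rho))\operatorname{tr}\exp M$. This is the required bound. $\square$

**Theorem 3.1.** *There is an absolute constant $c_0>0$ such that, for $d\ge2$ and $3\le k\le c_0d/\ln d$,*
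$$c_0\min\Big\{\frac1k,\frac d{k^3\ln d}\Big\}\le\sup_{\Omega\subset\mathbb R^d}\mathrm{err}_k^{\rm det}(\Omega)\le250\min\Big\{\frac1k,\frac d{k^3}\Big\}.$$
*The supremum is over compact convex sets, and the upper bound holds for all $k\ge3$.*

*Proof.* The upper bound follows from [9] and Lemma 3.1 with $m=\lfloor k/3\rfloor\ge k/5$.

For the lower bound, fix the tree of Lemma 3.2, and put $\beta_1=\sqrt{\rho(1+\ln d)}=O(\beta)$. Sum the labels along each root-to-leaf path. Let $\Omega$ be the Minkowski sum of the convex hull of these points and the Euclidean ball of radius $\beta_1\sqrt T$.

Against a given deterministic method, we construct orthonormal vectors $w_1,\dots,w_T$ and use
$$F(x)=\tfrac12\sum_{t=1}^T(a_{t-1}-a_t)^2,\qquad a_0=1,\quad a_t=\langle w_t,x\rangle.$$
Its linear coefficient is $-w_1$, and its Hessian is tridiagonal in the $w_t$. Write $v_1,\dots,v_k$ for the queries and $v_{k+1}$ for the output.

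Choose $w_t$ as soon as $v_1,\dots,v_{t-1}$ are known. To do so, apply Lemma 3.3 to the children of the current node, with
$$V=\operatorname{span}\{v_j,w_j:j<t\},\qquad M=\rho^{-1}\sum_{j<t}(w_j-\theta_j)(w_j-\theta_j)^\top,$$
and move to the selected child, whose label we call $\theta_t$. Since $v_i\perp w_t$ for all $t>i$, the answer to $v_i$ depends only on $w_1,\dots,w_{i+1}$. All answers are therefore consistent with the final function. At the output $a_T=0$, so $F(v_{k+1})\ge1/(2T)$.

Let $W$ and $\Theta$ have columns $w_t$ and $\theta_t$. The final trace in Lemma 3.3 is at most $ed$, so $\|W-\Theta\|\le\beta_1$. Hence $\sum_tw_t\in\Omega$ and $\min_\Omega F=0$.

It remains to bound the curvature. Let $x'$ be the sum along a path that shares exactly its first $j$ nonroot nodes with the chosen path. Lemma 3.2 gives $\|\Theta\|\le2$ and $\|x'\|\le2\sqrt T$. Treating the omitted node separately, it also gives
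$$\big\|\Theta^\top x'-(\underbrace{1,\dots,1}_{j},0,\dots,0)^\top\big\|\le2+O(\beta\sqrt T).$$
Replacing $\Theta$ by $W$ and adding a point of the ball to $x'$ changes the left side by $O(\beta\sqrt T)$. The displayed step vector, preceded by $a_0=1$, has at most one jump, and the difference operator has norm at most $2$. Thus, by convexity, $\max_\Omega F=O(1+\beta^2T)$.

The curvature constant of $F$ is at most $8\max_\Omega F=O(1+T^2\ln d/d)$. This bound does not depend on the method, so the construction can be run with $F$ divided by it. The lower bound follows. $\square$

Since $d$ products determine $\mathcal Q$, the worst-case deterministic cost of a small error $\varepsilon C$ is $\min\{1/\varepsilon,(d/\varepsilon)^{1/3},d\}$, up to a factor $O(\ln d)$.

## 4 An accelerated method without a prescribed metric

For a sequence $z_0,\dots,z_k\in\Omega$, define
$$\Phi(z_0,\dots,z_k)=\sup_{\mathcal Q\succeq0,\ C_\Omega(\mathcal Q)\le1}\ \sum_{j=1}^k\langle z_j-z_{j-1},\mathcal Q(z_j-z_{j-1})\rangle.$$
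Let $M_k(\Omega)\le k$ be the supremum of $\mathbb E\Phi$ over $\Omega$-valued martingales on finite probability spaces. The operator $\mathcal Q$ is chosen separately for each sample path. The passage from a martingale inequality to an online rule is familiar in online learning. In particular, Foster, Rakhlin and Sridharan [6] used the unconditionality constant that appears in section 4.1.

**Lemma 4.1.** *There are a point $z_0\in\Omega$ and maps $z_j=\mathcal Z_j(\ell_1,\dots,\ell_j)\in\Omega$ such that, for all $\ell_1,\dots,\ell_k\in\mathcal X$ and $u\in\Omega$,*
$$\sum_{j=1}^k\langle\ell_j,z_j-u\rangle+\Phi(z_0,\dots,z_k)\le M_k(\Omega).\tag{11}$$

*Proof.* A rule assigns a point of $\Omega$ to every sequence of at most $k$ vectors. The rules form a compact convex set in the product topology. For each scenario $(\ell_1,\dots,\ell_k,u)$, the left side of (11) is convex and lower semicontinuous in the rule. By compactness, it suffices to satisfy finitely many scenarios.

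By the minimax theorem, it then suffices to satisfy (11) in expectation for each probability distribution on those scenarios. Given such a distribution, take $z_j=\mathbb E[u\mid\ell_1,\dots,\ell_j]$. Every inner product in (11) has mean zero, and $(z_j)$ is a martingale in $\Omega$. The expectation is therefore at most $M_k(\Omega)$. $\square$

We insert this rule in place of the proximal step in the three-sequence accelerated scheme described by Tseng [21].

**Algorithm 2.** Given $k$ and the rule of Lemma 4.1, set $x_0=z_0$. For $j=1,\dots,k$, do the following.

Step 1. Set $\alpha_j=2/(j+1)$ and $y_j=(1-\alpha_j)x_{j-1}+\alpha_jz_{j-1}$.

Step 2. Set $\ell_j=j\nabla f(y_j)$ and $z_j=\mathcal Z_j(\ell_1,\dots,\ell_j)$.

Step 3. Set $x_j=(1-\alpha_j)x_{j-1}+\alpha_jz_j$.

**Theorem 4.1.** *For every nonempty compact convex $\Omega$ and every $k\ge1$,*
$$\mathrm{err}_k^{\rm det}(\Omega)\le\frac{2M_k(\Omega)}{k(k+1)}.$$

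*Proof.* Algorithm 2 uses $k$ products. Put $h_j=z_j-z_{j-1}$, so that $x_j-y_j=\alpha_jh_j$. Expanding $f$ at $y_j$ and using convexity gives
$$f(x_j)-f_*\le(1-\alpha_j)(f(x_{j-1})-f_*)+\alpha_j\langle\nabla f(y_j),z_j-x_*\rangle+\tfrac12\alpha_j^2\langle h_j,\mathcal Qh_j\rangle.$$
Multiply by $A_j=j(j+1)/2$. We have $A_j(1-\alpha_j)=A_{j-1}$, $A_j\alpha_j=j$ and $A_j\alpha_j^2\le2$. Summing and applying (11) yields $A_k(f(x_k)-f_*)\le M_k(\Omega)$. $\square$

The trivial estimate $M_k\le k$ recovers the Frank–Wolfe rate. By Theorem 2.1, this estimate has the correct order on the sets of section 2.

### 4.1 Specialization to symmetric spectrahedra

For a normed space $X$ and $1<p<\infty$, the unconditional martingale difference constant $\beta_p(X)$ is the least $\beta$ such that
$$\mathbb E\Big\|\sum_j\epsilon_jh_j\Big\|_X^p\le\beta^p\,\mathbb E\Big\|\sum_jh_j\Big\|_X^p$$
for all finite martingale difference sequences $(h_j)$ and all signs $\epsilon_j$. We use three known facts.

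- The constant $\beta_2$ does not increase on passing to a subspace or a quotient [8, Chapter 4].
- We have $\beta_2(X)=O(\beta_p(X))$, uniformly in $p$ and $X$ [8, Theorem 4.2.3].
- The Schatten class $S_p$ satisfies $\beta_p(S_p)=O(p^2/(p-1))$ [19].

**Corollary 4.1.** *Let $n\ge2$. Then $\mathrm{err}_k^{\rm det}(\Omega)=O(\ln^2n/k^2)$, with an absolute constant, whenever $\Omega$ is an affine image of one of the following:*

1. *a central section of the unit ball of $\ell_p^n$ or of the Schatten $p$-norm on $n\times n$ matrices, for any $1\le p\le\infty$;*
2. *a bounded centrally symmetric spectrahedron of the form (1);*
3. *the simplex in $\mathbb R^n$, or the set $\{x\in\mathcal S^n:x\succeq0,\ \operatorname{tr}x=1\}$.*

*Proof.* Let $X$ be the normed space with unit ball $\Omega-\Omega$. If $C_\Omega(\mathcal Q)\le1$ and the $\epsilon_j$ are independent random signs, then for $h_1,\dots,h_k\in X$,
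$$\sum_j\langle h_j,\mathcal Qh_j\rangle=\mathbb E_\epsilon\Big\langle\sum_j\epsilon_jh_j,\mathcal Q\sum_j\epsilon_jh_j\Big\rangle\le\mathbb E_\epsilon\Big\|\sum_j\epsilon_jh_j\Big\|_X^2.$$
The right side does not involve $\mathcal Q$. Since $\|z_k-z_0\|_X\le1$ for a martingale in $\Omega$, we obtain $M_k(\Omega)\le\beta_2(X)^2$.

On $n\times n$ matrices, every Schatten norm is within an absolute factor of one whose exponent satisfies $p^2/(p-1)=O(\ln n)$. The three facts therefore give $\beta_2=O(\ln n)$ for all quotients of subspaces of these spaces. They include $\ell_p^n$, as the diagonal matrices. Affine images of $\Omega$ correspond to quotients of $X$, so case 1 is proved.

In case 2, let $\bar x$ be the centre of the spectrahedron. Its translate by $-\bar x$ is $\{h\in\ker\mathcal A:-\bar x\preceq h\preceq\bar x\}$. Such matrices vanish on $\ker\bar x$. On the range of $\bar x$, the map $h\mapsto\bar x^{-1/2}h\bar x^{-1/2}$ identifies this set with a central section of the operator norm ball.

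In case 3, the difference body is the section, by the trace-zero subspace, of the $\ell_1$ ball or nuclear norm ball of radius $2$. Theorem 4.1 now applies in all cases. $\square$

**Remark 4.1.** Theorem 2.3 shows that central symmetry cannot be omitted from case 2. We have not determined whether the order in that theorem can be made polynomial in $k$, or whether Theorem 3.1 holds for randomized methods. Nor have we decided whether the set of correlation matrices admits a bound like Corollary 4.1 for arbitrary $\mathcal Q$.

## References

[1] J.M. Aguirre and D.M. Ostrovskii, *Entropy-smooth convex optimization cannot be accelerated*, arXiv:2607.27476, 2026.

[2] A. d'Aspremont, C. Guzmán, and M. Jaggi, *Optimal affine-invariant smooth minimization algorithms*, SIAM J. Optimization, 28 (2018), 2384–2405.

[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, Proc. COLT, 2020.

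[4] K.R. Davidson and S.J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, 317–366.

[5] A. Ene, H.L. Nguyen, and A. Vladu, *Adaptive gradient methods for constrained convex optimization and variational inequalities*, Proc. AAAI, 2021.

[6] D.J. Foster, A. Rakhlin, and K. Sridharan, *ZigZag: a new approach to adaptive online learning*, Proc. COLT, 2017.

[7] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, 31 (2015), 1–14.

[8] T. Hytönen, J. van Neerven, M. Veraar, and L. Weis, *Analysis in Banach Spaces, Volume I*, Springer, 2016.

[9] M. Jaggi, *Revisiting Frank–Wolfe: projection-free sparse convex optimization*, Proc. ICML, 2013.

[10] K. Jiang, D. Sun, and K.-C. Toh, *An inexact accelerated proximal gradient method for large scale linearly constrained convex SDP*, SIAM J. Optimization, 22 (2012), 1042–1064.

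[11] I. Karmarkar, L. O'Carroll, and A. Sidford, *Solving zero-sum games with fewer matrix-vector products*, Proc. FOCS, 2025.

[12] J. Kiefer and J. Wolfowitz, *The equivalence of two extremum problems*, Canadian J. Mathematics, 12 (1960), 363–366.

[13] D. Kovalev, *SGD with adaptive preconditioning: unified analysis and momentum acceleration*, preprint, 2025.

[14] G. Lan, *The complexity of large-scale convex programming under a linear optimization oracle*, arXiv:1309.5550, 2013.

[15] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, *Algebraic methods for interactive proof systems*, J. ACM, 39 (1992), 859–868.

[16] R.D.C. Monteiro and B.F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM J. Optimization, 23 (2013), 1092–1125.

[17] A. Nemirovski, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), 153–175.

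[18] S. Pokutta, *Lower bounds for randomized linear-oracle optimization over strongly convex sets*, arXiv:2610.13590, 2026.

[19] N. Randrianantoanina, *Non-commutative martingale transforms*, J. Functional Analysis, 194 (2002), 181–212.

[20] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, Proc. STOC, 2018.

[21] P. Tseng, *On accelerated proximal gradient methods for convex-concave optimization*, manuscript, 2008.
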